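# Posterior sampling takes the square root of the exponent in reward alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting good samples is an expensive way to align a generative model. When the reward has standard deviation $\sigma$, Best-of-$N$ and importance sampling can need $\exp(\Omega(\sigma^2))$ samples to reproduce the reward-tilted distribution. Stochastic flow maps, such as Meta Flow Maps, offer a stronger primitive: one-step draws of clean data given any noisy state. We determine what this primitive is worth for black-box rewards. Let $\sigma$ bound the standard deviation of the reward under the tilted posteriors met during steering, and let $n$ bound the dimension and the Lipschitz constant. For $\sigma$ up to a fixed power of $n$, the optimal number of calls is
$$\exp\Big(\Theta\big(\min\{\sigma^2,\ \sigma\sqrt{\log\log n}\}\big)\Big).$$
The upper bound comes from **Split-and-Tilt**, a recursive sampler that needs no gradients, learned value function, convexity or mixing assumption. The lower bound holds for every algorithm, even one that knows the model and can differentiate the reward.

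## 1 Introduction

Reward alignment asks for samples from the *reward-tilted* distribution
$$p_{\rm reward}(dx)\propto e^{r(x)}p(dx),\tag{1}$$
where $p$ is a pretrained model and $r$ is a reward. The general-purpose method is to draw many samples from $p$ and keep one. Its cost is typically exponential in $\mathrm{KL}(p_{\rm reward}\|p)$ (Chatterjee and Diaconis, 2018). If $r(X)$ is Gaussian with variance $\sigma^2$ under $p$, this divergence equals $\sigma^2/2$.

Potaptchik et al. (2026) proposed a way past this cost. Their Meta Flow Maps (MFMs) draw from the posterior $p_{1|t}(\cdot|x)$ in one network evaluation, and in their experiments steering with these draws beats Best-of-1000. Their convergence bound, however, has a constant that is exponential in the dimension. Dandapanthula and Boffi (2026) later showed that the underlying Monte Carlo estimator can need exponentially many samples even for Gaussian data. Efficient samplers for general models are known for special rewards, such as linear or low-dimensional convex ones (Moitra et al., 2026a,b).

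These results leave open how much posterior sampling can save on a *general* reward. We answer this question up to a constant factor in the exponent. The variance in the exponent is replaced by the standard deviation, at the price of a factor $\sqrt{\log\log n}$, and this factor is necessary.

> **Core Contributions**
> - We show that a polylogarithmic number of calls to a posterior sampler yields a posterior sampler for a **more strongly tilted** model. The reduction is exact outside a rare event, so it can be iterated.
> - Iterating it samples $p_{\rm reward}$ with $\exp(O(\sigma\sqrt{\log\log n}))$ calls once $\sigma^2\ge\log\log n$, with **no polynomial factor in the dimension**.
> - We prove a **matching lower bound**. It shows that the exponent $\sigma^2$ of Best-of-$N$ becomes optimal only when $n$ is doubly exponential in $\sigma^2$.

## 2 Posteriors and Steered Dynamics

Throughout, $C$ denotes a large universal constant whose value may change between occurrences.

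### 2.1 The Posterior Oracle

**Instances.** The model $p$ is any distribution on the unit ball of $\mathbb R^d$, and $r$ is $G$-Lipschitz. Any bounded support can be rescaled to this case. An instance has *size* $n$, an integer, if $d,G\le n$. We write
$$\ell=\log\log n.$$

**Contexts.** Consider an interpolant $I_t=\alpha_tI_0+\beta_tI_1$ with $I_0$ standard Gaussian and $I_1\sim p$. We describe a noisy state by the *context* $c=(s,y)$, where $s=\beta_t^2/\alpha_t^2$ and $y=\beta_tI_t/\alpha_t^2$. The *tilted posteriors* are
$$p_c^\lambda(dx)\propto\exp\big(\lambda r(x)+\langle y,x\rangle-\tfrac s2|x|^2\big)\,p(dx).\tag{2}$$
A stochastic flow map samples $p_c^0$. Our target is $p_c^1$ at the *root* $c=(0,0)$. A **call** is one exact draw from $p_c^0$, at a context of our choice, together with its reward.

### 2.2 Steered Trajectories

A *$\lambda$-trajectory* from $c=(s,y)$ draws an endpoint $X\sim p_c^\lambda$ and an independent Brownian motion $W$, and sets
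$$y_{s'}=y+(s'-s)X+W_{s'-s},\qquad s'\ge s.\tag{3}$$
This is stochastic localisation (Eldan, 2013). One posterior draw therefore produces a whole trajectory.

By Bayes' rule, the law of $X$ given the trajectory up to a context $c'$ is $p_{c'}^\lambda$, so the process is Markov. Its density up to $c'$, relative to the $0$-trajectory, is $\exp(V_\lambda(c')-V_\lambda(c))$, where
$$V_\lambda(c)=\log\mathbb E_{p_c^0}e^{\lambda r}$$
is the value function. Thus (3) is Doob's $h$-transform for the reward $\lambda r$.

A *steered trajectory* starts at the root and follows these dynamics with a strength $\lambda\in[-1,2]$ that may switch at finitely many fixed times. If $r$ has range $B$ on the support of $p$ and there are $i$ switches, then
$$\frac{d(\text{steered law})}{d(\text{unsteered law})}\le e^{2B(i+1)}.\tag{4}$$

## 3 Reward Alignment

### 3.1 The Fluctuation of the Reward

Call a context $c$ *regular* if $\mathrm{Var}_{p_c^\lambda}(r)\le\sigma^2$ for every $\lambda\in[-1,2]$.

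> **Assumption $(\sigma,\eta)$.** For every steered trajectory with at most $40\sigma$ switches and every fixed time, the context at that time is regular with probability at least $1-\eta$.

The assumption holds with $\eta=0$ in each of the following cases.

- The reward has range at most $2\sigma$.
- The model is a product of at most $4\sigma^2$ arbitrary factors on unknown orthogonal subspaces, and $r$ is a sum of one term of range $1$ per factor.
- All tilted posteriors satisfy a Poincaré inequality with constant $\sigma^2/G^2$.

Unlike a Poincaré inequality, the assumption bounds the variance of a single function. It allows any number of well-separated modes.

### 3.2 Limitations of Existing Samplers

**Selection.** If the root is regular, then $\mathbb E_pe^{2r}/(\mathbb E_pe^r)^2\le e^{\sigma^2}$, because $\partial_\lambda^2V_\lambda$ is the tilted variance. The total variation error of importance resampling is at most $\mathbb E|1-\bar w|$, where $\bar w$ is the average normalised weight. With $N$ draws this gives
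$$\mathrm{TV}\le\sqrt{e^{\sigma^2}/N}.\tag{5}$$
No selection rule improves the order of this exponent. Take $d=\lfloor\sigma^2\rfloor$, let $p$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $r=\sqrt d\sum_ix_i$. Every context is regular. The event $r\ge d/2$ has probability $1-o(1)$ under the target and at most $e^{-d/8}$ under $p$.

**Guidance and particles.** Plug-in estimators of $\nabla V$ average $e^r$ over posterior draws, so they face the same weights. Particle methods avoid these weights when an approximate value function is supplied (Golowich et al., 2026). For a new black-box reward, none is available.

> **Problem.** How many calls are needed to sample $p_{\rm reward}$ when only $\sigma$ and $n$ are known?

## 4 Split-and-Tilt

We build samplers for $p_c^\lambda$ at the strengths $\lambda=0,\delta,2\delta,\dots,1$, where
$$J=\max\{20,\lceil\sigma/\sqrt\ell\,\rceil\},\qquad\delta=1/J.$$
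Level $0$ is the flow map, and each later level calls the one below it. Costs multiply across levels, and so do errors. Each level must therefore be cheap and must also get the far tail of the reward right.

### 4.1 Paired Paths

Fix a level with strength $\lambda$. We record a trajectory at the multiples of $n^{-8}$ up to time $n^8$, and then record its endpoint.

From a grid context $c$, run two independent $\lambda$-trajectories one after the other, with endpoints $X'$ and $X$. Keep $r(X')$ in the state once it is known. Repeating the last state as needed gives a Markov chain $\omega=(u_0,\dots,u_D)$ with $D=2^\kappa$ and $\kappa=O(\log n)$. Denote its law by $Q$, and put
$$F=\delta\big(r(X)-r(X')\big),\qquad M_k=\mathbb E_Q[F\mid u_k],\qquad v^2=2\ell.$$
The pairing ensures that $M_0=0$. Under $Q^\star\propto e^FQ$, the endpoint $X$ has law $p_c^{\lambda+\delta}$. It therefore suffices to sample $Q^\star$.

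A *draw* from $u_k$ is a fresh continuation of the chain. It uses the current level at most twice.

### 4.2 Splitting Rare Paths

Rejection sampling handles paths with $F\le h_0:=\lceil40v^2\rceil$. For each integer $h\ge h_0$, define
$$\mathcal B_h=\{h<F\le h+1\},\qquad A_h=\lceil e^{2h}\rceil.$$
On a typical path in $\mathcal B_h$, the martingale $M$ passes through $[h/4,h/2]$. Paths that get this far are so rare that we can afford $A_h$ continuations whenever one appears. We locate the crossing by binary search.

For band $h$, the *estimate* $\hat M_k$ is the median of $8(5h+\kappa)+1$ independent means. Each mean averages $F$ over $\lceil64v^2\kappa^2\rceil$ draws from $u_k$.

**Search$(\omega)$**, for a path with $F>h/2$. Start with $(a,b)=(0,D)$. For $i=1,\dots,\kappa$, set $k=(a+b)/2$ and compute a fresh $\hat M_k$.

- If $\hat M_k>h/2$, set $b=k$.
- If $\hat M_k\le h/4+i/\kappa$, set $a=k$.
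- Otherwise return $k$.

If the loop ends without returning, the search fails.

The indices examined on the way to $k$ depend only on $k$. Hence the event that $F>h/2$ and Search returns $k$ factors as $\mathcal L_k\cap\mathcal R_k$. Here $\mathcal L_k$ concerns the estimates at indices up to $k$. The event $\mathcal R_k$ says that $F$, and the estimates at the examined indices above $k$, all exceed $h/2$.

**Clone$(\omega,k)$.** Keep $u_0,\dots,u_k$. Draw continuations, with fresh estimates, until one satisfies $\mathcal R_k$.

**Coin$(\omega)$.** Run Search$(\omega)$. Show heads if it returns some $k$ and none of $A_h-1$ independent clones at $k$ lies in $\mathcal B_h$. Write $q(\omega)$ for the probability of heads.

### 4.3 Sampling

Splitting will produce paths at a rate proportional to $q(\omega)$. This factor is unknown, but a Bernoulli factory can divide it out.

Huber (2016) shows that for $a>1$ and $az\le1-\epsilon$, an $az$-coin can be made from at most $9.5a/\epsilon$ expected flips of a $z$-coin. Suppose $q\ge3/4$, and take $z=1-q$, $a=2$ and $\epsilon=1/2$. The identity
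$$\frac1{2q}=\sum_{i\ge0}2^{-i-1}\big(2(1-q)\big)^i$$
then gives a $1/(2q)$-coin from at most $38$ expected flips of Coin.

> **Algorithm 1 (One level of Split-and-Tilt).** Repeat the following trial until a path is accepted, and return its endpoint $X$.
> 1. Draw a path $\omega$ from $u_0$.
> 2. With probability $1/2$, end the trial here, accepting $\omega$ with probability $\frac14e^{F-h_0}\mathbf 1\{F\le h_0\}$.
> 3. Otherwise choose $h\ge h_0$ with probability $2^{h_0-h-1}$. Reject if $F\le h/2$ or if Search$(\omega)$ fails.
> 4. Make $A_h$ independent clones at the returned index. Reject unless exactly one lies in $\mathcal B_h$. Call it the *candidate* $\omega'$.
> 5. Accept $\omega'$ if two independent coins, with probabilities $1/(2q(\omega'))$ and $2^{h-h_0}e^{F(\omega')-h_0}/A_h$, both show heads.

## 5 The Cost of Reward Alignment

### 5.1 Inference-Time Steering

> **Theorem 5.1 (Upper bound).** Let $n\ge C$ and $1\le\sigma\le n$, and put $T=\exp(C\ell+C\sigma\sqrt\ell)$. Consider any instance of size $n$ satisfying Assumption $(\sigma,\eta)$. For every $\varepsilon\in(0,1)$, Split-and-Tilt stopped after $T/\varepsilon$ calls has an output law $\hat p$ with
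> $$\mathrm{TV}(\hat p,p_{\rm reward})\le\varepsilon+e^{-n}+n^{C\sigma}\eta.$$
> If $\eta=0$ and $\varepsilon=e^{-n}$, the expected number of calls is at most $2T$.

The proof is in Appendix A.

### 5.2 Optimality

Put $\eta_\star=\exp(-\sigma\log^2n)$, which makes the last error term above negligible.

> **Theorem 5.2 (Lower bound).** Let $n\ge C$ and $C\le\sigma\le n^{1/40}$. There are a model $p$ and a family of smooth rewards, all of size $n$ and satisfying Assumption $(\sigma,\eta_\star)$, with the following property. Suppose a randomised algorithm knows $p$ and evaluates the reward and its derivatives at no more than
> $$\exp\big(C^{-1}\min\{\sigma^2,\sigma\sqrt\ell\}\big)$$
> points. Then its total variation error is at least $0.9$ for some reward in the family.

Since $p$ is known, the algorithm may use scores, flow maps and their Jacobians for free. The proof, in Appendix B, nests about $\sigma/\sqrt\ell$ search problems. Each one hides the noise level at which part of the reward is decided, and each probe of it requires solving a fresh copy of the problem below it.

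> **Corollary 5.3.** In the range of Theorem 5.2, the least number of calls that guarantees error $1/4$ on all instances of size $n$ satisfying Assumption $(\sigma,\eta_\star)$ is
> $$\exp\Big(\Theta\big(\min\{\sigma^2,\sigma\sqrt{\log\log n}\}\big)\Big).$$

*Proof.* Use (5) when $\sigma^2\le\ell$, and Theorem 5.1 with $\varepsilon=1/8$ otherwise. Theorem 5.2 gives the converse. ∎

## 6 Related Work

**Posterior sampling.** GLASS flows sample posteriors by integrating an ODE (Holderrieth et al., 2025). MFMs and Diamond Maps (Holderrieth et al., 2026) do so in one step. These works use the samples to estimate value functions, whereas we use them to build a new posterior sampler.

**Complexity of alignment.** Gupta et al. (2024) prove that alignment is intractable in the worst case. Moitra et al. (2026a,b) identify tractable and intractable classes of structured rewards. To our knowledge, no earlier bound for general models and black-box rewards is subexponential in the reward variance.

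The closest work is Vence-Nogueira (2026), who shows that tilting a standard Gaussian by a $G$-Lipschitz function costs $\Theta(Ge^{G^2/8})$ queries. Three ingredients of Algorithm 1 appear there: weighting an independent pair to cancel an unknown offset, searching over smoothing scales for a threshold crossing, and removing an unknown success probability with a Bernoulli factory. That construction relies on Gaussian rotations and Gaussian concentration. Cloning conditionally on the result of the search is what lets us treat arbitrary models.

**Particle methods and annealing.** Splitting goes back to Kahn and Harris (1951), and nested samplers were studied by Naesseth et al. (2015). Steps of size about $1/\sigma$ are standard in annealing (Štefankovič et al., 2009), where a sampler at each temperature is assumed. Rohatgi et al. (2025) and Golowich et al. (2026) analyse sampling from a given approximate value function. Lemma A.3 below is a stopping argument in the style of John and Nirenberg (1961).

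**Lower bounds.** Xun and Price (2026) use random codes to hide a critical noise level from a diffusion sampler. We use codes in a related way, to make a diffusion reveal symbols one at a time. The coding estimates are classical (Shannon, 1957; Verdú and Han, 1994), and hiding labels below capacity is the idea behind Wyner's (1975) wiretap channel.

## 7 Conclusion

Posterior sampling reduces the worst-case cost of black-box alignment from exponential in the reward's variance to nearly exponential in its standard deviation. No algorithm achieves a better order in the exponent.

The results have three limitations. The constants are large, and we make no claim about practical speed. The flow map is assumed exact, although a uniform total variation error $\varepsilon'$ per call adds at most $\varepsilon'T/\varepsilon$ to the bound. Finally, our hard instances have a tiny but positive $\eta$. We do not know whether the factor $\sqrt{\log\log n}$ is needed when every context is regular.

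---

# Appendix

## A Proof of the Upper Bound

### A.1 Tame Paths

Write $\mu_\lambda(c)=\mathbb E_{p_c^\lambda}r$.

**Lemma A.1 (Small steps).** Take a steered trajectory with at most $40n$ switches. With probability at least $1-e^{-n^3}$, the following holds for all $\lambda\in[-1,2]$. The mean $\mu_\lambda$ changes by at most $1$ between consecutive grid contexts, and at the last grid context it is within $1$ of $r(X)$.

*Proof.* The range of $r$ is at most $2n$. By (4), it suffices to bound the failure probability by $e^{-n^4/10}$ for the unsteered trajectory. A standard Gaussian vector $Z$ in $\mathbb R^d$ has $|Z|\le n^2$ except with probability $e^{-n^4/4}$.

The derivatives $\nabla_y\mu_\lambda=\mathrm{Cov}(r,X)$ and $\partial_s\mu_\lambda=-\frac12\mathrm{Cov}(r,|X|^2)$ have norm at most $n$. A grid step moves $y$ by at most $n^{-8}+n^{-4}|Z|$. A union bound over the $n^{16}$ steps gives the first claim.

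At $s=n^8$ we have $|X-y/s|=n^{-4}|Z|$. So the $p_c^0$-mass outside the ball of radius $n^{-2}$ about $y/s$ has expectation at most $e^{-n^4/4}$. Except with probability $2e^{-n^4/8}$, this mass is at most $e^{-n^4/8}$ and $X$ lies in the ball. Tilting multiplies the mass by at most $e^{4n}$. Hence
$$|\mu_\lambda(c)-r(X)|\le2/n+2ne^{4n-n^4/8}\le1.\qquad∎$$

Call a state $u_k$ *tame* if
$$\mathbb E[e^{\theta(F-M_k)}\mid u_k]\le e^{\theta^2v^2/2}\qquad\text{for all }|\theta|\le20.\tag{6}$$
Call a path, or a segment of a path, *tame* if its states are tame and its increments satisfy $|M_{k+1}-M_k|\le1$. Let $\mathcal N$ be the set of paths that are not tame.

A paired path is tame whenever all its contexts are regular and both trajectories satisfy the conclusion of Lemma A.1. Indeed, given $u_k$, the variable $F$ is a constant plus at most two independent terms $\pm\delta r$. Since $\lambda\pm20\delta\in[-1,2]$, each term contributes at most $\theta^2\delta^2\sigma^2/2$ to the logarithm of (6). Finally, $2\delta^2\sigma^2\le v^2$.

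A tame state has $\mathrm{Var}(F\mid u_k)\le v^2$. Call an estimate *accurate* if $|\hat M_k-M_k|\le1/(4\kappa)$. At a tame state, each mean misses this tolerance with probability at most $1/4$, by Chebyshev's inequality. Hoeffding's inequality then gives
$$\mathbb P(\hat M_k\text{ is inaccurate}\mid u_k)\le e^{-5h}/D.\tag{7}$$

### A.2 One Level

In this subsection all draws are exact. Fix $h$ and write $A=A_h$. We may imagine an independent estimate attached to every interior state of a path, and computed only when needed. Set $\hat M_0=0$. Whenever $Q(\mathcal R_k\mid u_k)>0$, define
$$\pi_k=Q(\mathcal B_h\mid u_k,\mathcal R_k),\qquad\zeta_k=Q\big((u_k,\dots,u_D)\text{ is not tame}\mid u_k,\mathcal R_k\big).$$

**Lemma A.2 (Cloning identity).** Given $h$, the candidate has the sub-probability law $A\,q(\omega)\mathbf 1_{\mathcal B_h}Q(d\omega)$.

*Proof.* The search returns $k$, with a given prefix and its estimates, with measure
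$$Q(d\,\text{prefix})\,\mathbf 1_{\mathcal L_k}\,Q(\mathcal R_k\mid u_k).$$
Exactly one clone then lies in $\mathcal B_h$, with a given continuation and its estimates, with measure
$$A(1-\pi_k)^{A-1}\,\mathbf 1_{\mathcal R_k\cap\mathcal B_h}\,\frac{Q(d\,\text{continuation}\mid u_k)}{Q(\mathcal R_k\mid u_k)}.$$
Multiply these, sum over $k$, and integrate out the estimates. The claim follows because
$$q(\omega)=\mathbb E\Big[\sum_k\mathbf 1_{\mathcal L_k\cap\mathcal R_k}(1-\pi_k)^{A-1}\,\Big|\,\omega\Big].\qquad∎$$

The event $\mathcal R_k$ can be very unlikely. The next lemma shows that conditioning on it still does not push $F$ far above $h/2$.

**Lemma A.3 (Overshoot).** If $M_k\le h/2+1$, then $\pi_k\le2e^{-3h}+\zeta_k$.

*Proof.* Condition on $u_k$ throughout. Let $\tau$ be the first index after $k$ with $M_\tau\ge h/2+2v+1$. Let $\mathcal E$ be the event that $\tau$ exists, the segment from $k$ to $\tau$ is tame, and the requirements of $\mathcal R_k$ at indices up to $\tau$ hold.

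Every tame continuation in $\mathcal R_k\cap\mathcal B_h$ belongs to $\mathcal E$. On $\mathcal E$ we have $M_\tau\le h/2+2v+2$. Applying (6) at $u_\tau$ with $\theta=20$, and using $v\ge1$ and $h\ge40v^2$, gives
$$Q(\text{tame},\mathcal R_k,\mathcal B_h)\le Q(\mathcal E)\,e^{200v^2+40v+40-10h}\le Q(\mathcal E)\,e^{-3h}.$$

It remains to show that $Q(\mathcal R_k)\ge Q(\mathcal E)/2$. Condition on $\mathcal E$ and $u_\tau$. By Kolmogorov's maximal inequality, $M$ stays above $M_\tau-2v\ge h/2+1$ with probability at least $3/4$.

For $j>\tau$, the law of total variance gives $\mathbb E[\mathrm{Var}(F\mid u_j)\mid u_\tau]\le v^2$, whether or not $u_j$ is tame. So each mean at $j$ errs by more than $1$ with probability at most $1/(64\kappa^2)$. The median can err by that much only if half of the means do, which has probability at most $1/(32\kappa^2)$. At most $\kappa$ estimates are involved. Hence the remaining requirements of $\mathcal R_k$ hold with probability at least $1/2$. ∎

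Let $\mathcal X$ be the set of paths that lie in some band and have $q<3/4$. For $0\le k\le D$, define
$$Q^{(k)}\propto\mathbb E[e^{20F}\mid u_k]\,Q,\qquad\bar Q=\sum_{k=0}^DQ^{(k)}.$$
The probability law $Q^{(k)}$ follows the tilt by $e^{20F}$ up to step $k$ and follows $Q$ afterwards. If $u_0$ is tame, then Jensen's inequality and (6) give
$$e^{20M_k}\,Q\le e^{200v^2}Q^{(k)}.\tag{8}$$

**Lemma A.4 (Exceptional candidates).** If $u_0$ is tame, then
$$Q^\star(\mathcal X)\le\sum_hA_hQ(\mathcal X\cap\mathcal B_h)\le e^{200v^2}\bar Q(\mathcal N).$$

*Proof.* The first inequality holds because $\mathbb Ee^F\ge1$ and $e^F\le A_h$ on $\mathcal B_h$.

Let $\omega\in\mathcal B_h$ be tame. By (7), all its estimates are accurate with probability at least $15/16$. In that case Search cannot fail, since failure would give adjacent indices with $\hat M_a\le h/4+1$ and $\hat M_b>h/2$, where $\hat M_D=F$. Search therefore returns a $k$ with $M_k\le h/2+1$. Since $2Ae^{-3h}\le1/16$, Lemma A.3 yields
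$$1-q(\omega)\le\tfrac18+A\psi(\omega),\qquad\psi(\omega)=\mathbb E\Big[\sum_k\mathbf 1_{\mathcal L_k\cap\mathcal R_k}\zeta_k\,\Big|\,\omega\Big].$$
So tame paths in $\mathcal X\cap\mathcal B_h$ have $\psi>1/(8A)$.

The events $\mathcal L_k\cap\mathcal R_k$ are disjoint and imply $F>h/2$. Hence $\mathbb E\psi\le Q(\mathcal N,F>h/2)$. Markov's inequality now gives
$$A\,Q(\mathcal X\cap\mathcal B_h)\le9A^2Q(\mathcal N,F>h/2)\le36e^{-6h}\,\mathbb E[\mathbf 1_{\mathcal N}e^{20F}].$$
Sum over $h$ and apply (8) with $k=D$. ∎

An *ideal trial* is a trial in which a candidate from $\mathcal X$ is rejected at once. By Lemma A.2 and the probabilities in Algorithm 1, an ideal trial accepts with measure
$$\tfrac18e^{-h_0}\,e^F\,\mathbf 1_{\mathcal X^c}\,Q.\tag{9}$$

A path is *visited* when it is drawn in step 1, produced as an attempt inside Clone, or passed to Coin. In band $h$, a visit accounts for at most $t_h=Cv^2\kappa^3(h+\kappa)$ draws, all starting from states of the visited path.

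Let $\nu$ be the expected counting measure of the visits in one ideal trial, up to and including the first visit to $\mathcal N$. Each visit has weight $t_h$, or weight $1$ if the trial ends in step 2.

**Lemma A.5 (Cost of a trial).** If $u_0$ is tame, then $\nu$ has total mass at most $(\log n)^C$, and $\nu\le(\log n)^C\bar Q$.

*Proof.* Note that $\kappa$ and $e^{v^2}$ are at most $(\log n)^C$. Step 1 therefore contributes at most $(\log n)^CQ$. For band $h$, put
$$\Sigma_h(d\omega)=\sum_{k=1}^{D-1}\mathbf 1\{(u_0,\dots,u_k)\text{ is tame}\}\,\mathbb P(\mathcal L_k\mid\omega)\,Q(d\omega).$$

**Counting visits.** A clone makes $1/Q(\mathcal R_k\mid u_k)$ attempts in expectation. As in Lemma A.2, this cancels the probability that the original path satisfies $\mathcal R_k$. By Wald's identity, the attempts in step 4 that we count have measure at most $A\Sigma_h$.

The candidate is one of these attempts, and it is passed to Coin at most $38$ times in expectation. This adds $38A\Sigma_h$. The candidate's law is at most $AQ$, so the attempts inside Coin add at most $38A^2\Sigma_h$. Therefore
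$$\nu\le(\log n)^CQ+\sum_h77\,t_hA_h^2\,\Sigma_h.\tag{10}$$

**Bounding $\Sigma_h$.** Suppose that index $k$ is examined in round $i$, and let $k^-=k-D2^{-i}$ be the left end of the interval in that round. On $\mathcal L_k$,
$$\hat M_k>h/4+i/\kappa,\qquad\hat M_{k^-}\le h/4+(i-1)/\kappa.$$
If both estimates are accurate, the following event holds:
$$\mathcal G_k=\{M_k\ge h/4,\ \ M_k-M_{k^-}\ge1/(2\kappa)\}.$$
By (7),
$$\Sigma_h\le\Big(2e^{-5h}+\sum_k\mathbf 1_{\mathcal G_k}\Big)Q.\tag{11}$$
We have $\mathbf 1_{\mathcal G_k}\le e^{20M_k-5h}$ and $A_h^2\le4e^{4h}$. So (8), (10) and (11) give $\nu\le(\log n)^C\bar Q$.

**Total mass.** Put $z_k=20(M_k-M_{k^-})$ and
$$\Delta_k=e^{20M_k}\big(1-e^{-z_k}(1+z_k)\big)\ge0.$$
Since $M$ is a martingale, $\mathbb E\Delta_k=\mathbb Ee^{20M_k}-\mathbb Ee^{20M_{k^-}}$. The intervals $(k^-,k]$ belonging to one round are disjoint, and $\mathbb Ee^{20M_k}$ is nondecreasing in $k$. Hence
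$$\sum_k\mathbb E\Delta_k\le\kappa\,\mathbb Ee^{20F}\le\kappa e^{200v^2}.$$
On $\mathcal G_k$ we have $z_k\ge1/\kappa$, which gives $\Delta_k\ge e^{5h}/(6\kappa^2)$. Thus
$$\sum_kQ(\mathcal G_k)\le6\kappa^3e^{200v^2-5h}.$$
Inserting this into (11) and (10) gives a convergent sum over $h$, of size at most $(\log n)^C$. ∎

**Proposition A.6 (One level).** Suppose $u_0$ is tame, and put $\Gamma=(\log n)^C$. There is a stopping time for Algorithm 1, called the *alarm*, with the following properties.

1. The expected number of draws up to the alarm or termination is at most $\Gamma$.
2. For every $\phi\ge0$, the expected sum of $\phi$ over the starting states of these draws is at most $\Gamma\int\sum_k\phi(u_k)\,d\bar Q$.
3. The run can be coupled with $\omega^\star\sim Q^\star$ so that, with probability at least $1-\Gamma\bar Q(\mathcal N)$, it accepts $\omega^\star$ with no alarm.

*Proof.* If $Q^\star(\mathcal X)>1/2$, raise the alarm immediately. Claim 3 is then vacuous by Lemma A.4.

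Otherwise, raise it at the first visit to $\mathcal N$ or the first candidate in $\mathcal X$. Until then the algorithm agrees with a sequence of ideal trials. By (9), that sequence stops after at most $16e^{h_0}$ trials in expectation. Its output has law $Q^\star(\cdot\mid\mathcal X^c)$, which is within $Q^\star(\mathcal X)$ of $Q^\star$ in total variation.

By Lemma A.2, one trial raises the alarm with probability at most $\nu(\mathcal N)+\sum_hA_hQ(\mathcal X\cap\mathcal B_h)$. All three claims now follow from Wald's identity and Lemmas A.4 and A.5. ∎

### A.3 Completing the Bound

*Proof of Theorem 5.1.* We construct the following by induction on $j$. At each grid context $c$, the run of level $j$ is coupled with a sample $X^\star\sim p_c^{j\delta}$ and a budget $U\ge0$, where $\mathbb EU\le(2\Gamma)^j$. Except with probability $\varepsilon_j(c)$, the run returns $X^\star$ within $U$ calls. Level $0$ has $U=1$ and $\varepsilon_0=0$.

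At an irregular context, take $U=0$ and $\varepsilon_j=1$. At a regular context, $u_0$ is tame. Run the process of Proposition A.6, answering each request to level $j-1$ with the exact sample from a fresh copy of that level's coupling. Let $U$ be the sum of the budgets of the requests made up to the alarm or termination.

Whether a request is made, and at which context, is determined before it is answered. Hence $\mathbb EU\le2\Gamma(2\Gamma)^{j-1}$, and
$$\varepsilon_j(c)\le\mathbf 1\{c\text{ is irregular}\}+\Gamma\bar Q(\mathcal N)+\Gamma\int\sum_k\phi(u_k)\,d\bar Q.\tag{12}$$
Here $\phi(u)$ sums $\varepsilon_{j-1}$ over the at most two contexts used by a draw from $u$.

Let $e_j$ be the supremum of $\mathbb E\varepsilon_j(c)$, where $c$ is the context at a fixed grid time of a steered trajectory with at most $2(J-j)$ switches. Under $Q^{(k)}$, each of the two trajectories from $c$ has strength $\lambda\pm20\delta$ up to a fixed time and strength $\lambda$ afterwards. This adds at most two switches, and $2J\le40\sigma$.

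Now average (12) over $c$. The assumption, Lemma A.1 and the bound $D\le n^C$ give
$$e_j\le n^C\big(e_{j-1}+\eta+e^{-n^3}\big).$$
Since $J\le20\sigma\le20n$, it follows that $e_J\le n^{C\sigma}\eta+e^{-n}$.

At the root,
$$\mathbb EU\le(2\Gamma)^J\le\exp(C\ell+C\sigma\sqrt\ell)=T.$$
Markov's inequality gives $\mathbb P(U>T/\varepsilon)\le\varepsilon$, which proves the error bound. The expected number of calls of the stopped sampler is at most $T+e_JT/\varepsilon$, which proves the last claim. ∎

## B Proof of the Lower Bound

Let $w$ be the largest even integer that is at most $\min\{\sqrt\ell,\sigma/40\}$. We may assume $w\ge4$. Put
$$L=\Big\lfloor\frac{\sigma}{40w}\Big\rfloor,\qquad N=Lw+1,\qquad m=2^{w^2/2},\qquad K=4^m.$$
Then $Lw\ge\sigma/80$ and $N\le\sigma/20$. Also $m\le\sqrt{\log n}$, so $K=n^{o(1)}$.

### B.1 A Score with Bounded Conditional Variance

Take independent integer variables $\xi_0,\dots,\xi_L$ with values in $\{0,\dots,N\}$, distributed as follows.

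- $\mathbb P(\xi_0\ge z)=2^{-z^2}$ for $0\le z\le N$.
- For $j\ge1$, $\mathbb P(\xi_j=z)\propto2^{-wz}$ on $(j-1)w\le z\le N$.

The *score* is $S=\min_j\xi_j$, and the reward will be $6NS$. Its range is $B=6N^2\le\sigma^2$.

For $z<N$ we have
$$\frac{\mathbb P(S\ge z+1)}{\mathbb P(S\ge z)}\ge2^{-(2z+1)-L(w+1)}\ge2^{-4N}.$$
After tilting by $e^{6NS}$, the value $N-i$ is therefore at most $25^{-Ni}$ times as likely as $N$. In particular,
$$S=N\text{ with tilted probability at least }0.99.\tag{13}$$

We reveal $\xi_L,\dots,\xi_1$ and then $S$, in that order. To reveal a value $z$, we read a uniformly random arrangement of $z$ ones and $N-z$ zeros, one bit at a time.

**Lemma B.1.** Fix the bits read so far, and consider the conditional laws of $S$ given the possible values of the next bit. Every exponential tilt of every mixture of these laws has variance at most $9$.

*Proof.* Suppose that $i$ ones and $i'$ zeros of the current variable have been read. The likelihood of the value $z$ is proportional to
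$$z(z-1)\cdots(z-i+1)\cdot(N-z)\cdots(N-z-i'+1),\qquad i\le z\le N-i'.$$
A mixture over the next bit multiplies this by a nonnegative combination of $z-i$ and $N-z-i'$. The resulting likelihood $\Lambda$ is a product of nonnegative affine functions on an interval, so it is log-concave.

We claim that the mass function of $S$, up to normalisation, lies between $g/2$ and $g$, for a sequence $g$ with interval support and
$$g(z-1)g(z+1)\le g(z)^2/4.\tag{14}$$

If the current variable is some $\xi_j$, take $g(z)=\mathbb P(S\ge z)$ for $z\ge0$. Tails of log-concave sequences are log-concave, so $g$ is $2^{-z^2}$ times a log-concave sequence. Moreover $g(z+1)\le g(z)/2$, which gives the claim.

If the current variable is $S$, take $g(z)=2^{-z^2}\Lambda(z)\mathbf 1\{z\le\min_{j\ge1}\xi_j\}$.

Exponential tilting preserves the claim. If $z^*$ maximises $g$, then (14) gives $g(z^*\pm i)\le2^{-i(i-1)}g(z^*)$. Hence
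$$\mathbb E(S-z^*)^2\le4\sum_{i\ge1}i^22^{-i(i-1)}<9.\qquad∎$$

### B.2 Hiding the Score in a Tree

Let $\mathcal C$ be a finite alphabet, and consider the $\mathcal C$-ary tree of depth $H=(LK+1)N$. From the root down, its steps form blocks $L,\dots,1,0$. Each block $j\ge1$ consists of $K$ *slots* of $N$ steps. Block $0$ consists of $N$ steps.

A node at the start of block $j$ is a *$j$-node*. For $j\ge1$, the $(j-1)$-nodes below it are its *branches*. We label the tree at random, from the top down.

- Each $j$-node with $j\ge1$ independently chooses a uniform *active slot*. Steps in its other slots are blank.
- At a step in an active slot or in block $0$, each child independently receives a bit. The bit is drawn from the conditional law of the next bit in Section B.1, given the bits above it.

Each branch of a $j$-node thus carries a value $\xi_j$, and each leaf carries a score $S$. The arrays of branch values belonging to different nodes are independent.

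**Lemma B.2.** An algorithm that queries the scores of at most $T$ leaves outputs a leaf with $S=N$ with probability at most $(T+1)(3/m)^L$.

*Proof.* Count the output as one more query. Given $\min_{j\ge1}\xi_j$, the labels of block $0$ are independent of everything above them. So we may answer each query with this minimum and let the algorithm simulate block $0$.

To answer a query, we *inspect* the values $\xi_1,\xi_2,\dots$ along its path, stopping at the first $j$ with $\xi_j\le jw$. This determines the minimum, because $\xi_{j'}\ge jw$ for all $j'>j$.

Call a $j$-node *solved* once one of its inspected branches has $\xi_j>jw$. For $j\ge2$, every inspected branch of a $j$-node is a solved $(j-1)$-node. A query with $S=N$ solves the root.

**One node.** Fix a $j$-node, and let $I$ be the number of its distinct inspected branches. We claim that
$$\mathbb P(\text{solved})\le\frac3m\,\mathbb EI.\tag{15}$$
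Fix the algorithm's randomness and the arrays of all other nodes. This determines whether $I\ge1$, and we may assume that it is. The inspections are now chosen deterministically from the values already seen.

Each inspected branch after the first leaves the union of the earlier ones in some slot. There are three cases.

- If this slot precedes the active slot, the value is a fresh copy of $\xi_j$.
- If it follows the active slot, the value repeats that of an earlier branch with the longest common prefix.
- If it is the active slot, we say that there is a *hit*.

Draw $m$ fresh copies of $\xi_j$ in advance, independently of the active slot. Given these copies, the first $m$ inspections up to a hit follow a binary decision tree that compares slots with the active slot. This tree names at most $2^m$ slots. So a hit has probability at most $2^m/K=2^{-m}$.

Without a hit, every value seen is one of the $m$ copies, and each copy exceeds $jw$ with probability at most $2^{-w^2}=m^{-2}$. Therefore
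$$\mathbb P(\text{solved})\le2^{-m}+1/m+\mathbb P(I>m).$$
Markov's inequality gives (15).

**All nodes.** Let $a_j$ be the expected number of solved $j$-nodes. Summing (15) gives $a_1\le(3/m)(T+1)$ and $a_j\le(3/m)a_{j-1}$. The root is solved with probability $a_L$. ∎

### B.3 Making a Diffusion Descend the Tree

**Lemma B.3 (A code with a sharp threshold).** Let $\epsilon\le1/2$, and let $b$ be even with $b\epsilon^2\ge C$. There is a set $\mathcal C\subset\mathbb R^b$ of $2^{b/2}$ points, with norms at most $3\sqrt b$ and pairwise distances at least $1$, that has the following property. For $X$ uniform on $\mathcal C$ and $Y=\sqrt sX+Z$ with $Z$ standard Gaussian, the quantity $P(s)=\mathbb E\max_x\mathbb P(X=x\mid Y)$ satisfies
$$P(s)\le e^{-b\epsilon^2/C}\ \text{ for }s\le1-\epsilon,\qquad P(s)\ge1-e^{-b\epsilon^2/C}\ \text{ for }s\ge1+\epsilon.$$

*Proof.* The optimal decoding probability $P(s)$ is nondecreasing, so it suffices to treat $s=1\pm\epsilon$. Draw the codewords independently from $\mathcal N(0,I_b)$. The log-density of $Y$ given $X$, relative to $\mathcal N(0,(1+s)I_b)$, is
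$$\imath=\frac b2\log(1+s)+\frac{|Y|^2}{2(1+s)}-\frac{|Z|^2}2.$$
Over the random code, each of the last two terms is half a $\chi_b^2$ variable. The first term differs from $\log|\mathcal C|$ by at least $2u$, where $u=b\epsilon/10$.

At $s=1+\epsilon$, decode to a codeword whose log-density exceeds $\log|\mathcal C|+u$. The mean error probability is at most $\mathbb P(\imath\le\log|\mathcal C|+u)+e^{-u}$.

At $s=1-\epsilon$, split each decoding region according to whether $\imath\le\log|\mathcal C|-u$. This shows that any decoder succeeds with probability at most $\mathbb P(\imath>\log|\mathcal C|-u)+e^{-u}$.

By $\chi^2$ concentration, both bounds are at most $e^{-b\epsilon^2/C}$ on average over the code. The norm and distance conditions fail with probability at most $2^{b/2}e^{-2b}+6\cdot2^b(4\pi)^{-b/2}$. Markov's inequality gives a code with all the stated properties. ∎

*Proof of Theorem 5.2.* We have $H\le n^{1/20+o(1)}$. Put
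$$\epsilon=\frac1{4H},\qquad b=2\lceil n^{1/4}\rceil,\qquad\theta=\exp(-n^{1/10}).$$
The errors in Lemma B.3 are then at most $\theta^4$.

**The instance.** Let $X_1,\dots,X_H$ be independent and uniform on $\mathcal C$. Let $p$ be the law of
$$(\gamma_1X_1,\dots,\gamma_HX_H),\qquad\gamma_i^2=(1+1/H)^{H-i}.$$
Its atoms are the leaves of the tree, and they are at least $1$ apart. Give each leaf the reward $6NS$, and extend the reward to $\mathbb R^{Hb}$ by smooth bumps with disjoint supports. An evaluation of the reward and all its derivatives then reveals the score of at most one leaf.

The support has radius at most $5\sqrt{Hb}$, and the Lipschitz constant is $O(\sigma^2)$. After rescaling to the unit ball, which only reparametrises the contexts, the instance has size $n$.

**Typical contexts.** The posterior is a product over the $H$ symbols. At time $s$, symbol $i$ has signal-to-noise ratio $\tilde s=\gamma_i^2s$. Its posterior weights are proportional to
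$$\exp\big(\langle\tilde y,x\rangle-\tilde s|x|^2/2\big),\qquad\tilde y=\tilde sX_i+\sqrt{\tilde s}\,Z.\tag{16}$$
Since $(1+\epsilon)/(1-\epsilon)<1+1/H$, there is a *current* symbol such that all earlier symbols have $\tilde s\ge1+\epsilon$ and all later ones have $\tilde s\le1-\epsilon$.

By Lemma B.3 and Markov's inequality, the following hold except with unsteered probability $2H\theta$.

- Each earlier symbol has posterior mass at least $1-\theta^3$ on one codeword.
- Each later symbol is *flat*, meaning that $\tilde s\le1$, $|\tilde y|\le5\sqrt b$, and every weight is at most $\theta^3$.

Call such a context *typical*. The root is typical, with all symbols flat.

**Balanced labellings.** Call a labelling *balanced* if the following holds at every node whose children carry bits. Under every flat weight vector (16), the weighted fraction of ones is within $2\theta$ of its conditional expectation.

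For one node and one weight vector with entries at most $2\theta^3$, Hoeffding's inequality bounds the probability of a deviation larger than $\theta$ by $2e^{-1/\theta}$. A net of mesh $\theta/(100b)$ in $(\tilde s,\tilde y)$ approximates all the weights within a factor $1\pm\theta$. There are only $\exp(n^{O(1)})$ pairs of a node and a net point. So the random labelling is balanced with probability $1-o(1)$. Our family of rewards consists of the balanced labellings of positive probability.

**The assumption holds.** Fix a balanced labelling and a typical context. To each node, attach the conditional law of $S$ from Section B.1, given the bits on its path. This law does not change at a blank step.

Averaging over a flat symbol returns the parent's law up to total variation $2\theta$. Fixing the earlier symbols at their likeliest values costs at most $H\theta^3$. Hence the posterior law of $S$ is within $3H\theta$ of a mixture covered by Lemma B.1.

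Tilting by $\lambda r$ with $|\lambda|\le2$ multiplies this distance by at most $2e^{2\sigma^2}$, which leaves it $o(N^{-2})$. Thus $\mathrm{Var}(S)\le10$ and
$$\mathrm{Var}_{p_c^\lambda}(r)\le360N^2\le\sigma^2.$$
So typical contexts are regular. By (4), a steered trajectory with at most $40\sigma$ switches is irregular at a given time with probability at most
$$2H\theta\,e^{82\sigma^3}\le\eta_\star.$$

**Completing the bound.** The same comparison at the root, together with (13), shows that $p_{\rm reward}$ gives mass at least $0.98$ to the leaves with $S=N$.

On the other hand, $w\ge4$ implies
$$(m/3)^L\ge2^{Lw^2/4}\ge2^{\sigma w/320}.$$
The product $\sigma w$ is at least a constant multiple of $\min\{\sigma^2,\sigma\sqrt\ell\}$. By Lemma B.2, an algorithm with the stated budget outputs a leaf with $S=N$ with probability at most $0.05$, on average over the labelling. For some balanced labelling this probability is at most $0.06$. Its total variation error on that reward exceeds $0.9$. ∎
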